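\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage[T1]{fontenc}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{A Local Descent Approach to the Convergence of Submodular Client Selection in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Federated Learning, choosing clients for fairness biases the aggregated update, while local training lets the clients drift apart. Castillo, Kaya, Ye, and Hashemi bounded both effects for their methods \textsc{SubTrunc} and \textsc{UnionFL} on smooth nonconvex losses, with no bound on client dissimilarity. This paper gives a short, self-contained proof of their theorem. One inequality for an inexact gradient step is used twice. At a client, it shows that local training barely increases the client's expected loss, which bounds the local gradients directly. At the server, it gives the progress of a whole round. No drift recursion or consensus error is needed. The learning rate and output distribution are unchanged, every coefficient is at most the original one, and the bound holds from four communication rounds on instead of nine.
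\end{abstract}

\section{Introduction}

\IEEEPARstart{F}{ederated} Learning (FL) trains a shared model in rounds. In each round some clients take gradient steps on their own data, and a server averages the results \cite{mcmahan}. The participants can be chosen by submodular maximization, so that their gradients represent those of the population \cite{divfl}. Castillo et al.\ \cite{castillo} added fairness terms to this rule and obtained the methods \textsc{SubTrunc} and \textsc{UnionFL}.

Their main result \cite[Theorem~1]{castillo} concerns $n$ clients with nonnegative $L$-smooth losses of average $f$, trained for $K\ge 9$ rounds of $E$ local steps. It states that, for a specified learning rate and a specified random round $k^*$,
\begin{multline}\label{eq:original}
\E\|\nabla f(w_{k^*})\|^2\le \frac{12Lf(w_0)}{\sqrt K}
+\Big(4+\frac{4}{\sqrt K}\Big)\gamma\\
+\Big(\frac{2}{EnK}+\frac3K+\frac{4}{En\sqrt K}\Big)\sigma^2 ,
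\end{multline}
where $\sigma^2$ measures the gradient noise and $\gamma$ the selection bias.

The obstacle to such a bound is a circular dependence. A client's drift from the global model is controlled by its local gradients. These are usually compared with the gradient at the global model, and the error of that comparison is the drift again. Assuming uniformly bounded gradients removes the circularity \cite{stich}, but \eqref{eq:original} makes no such assumption.

\subsection{Contributions}

We bound the local gradients by the local \emph{loss}. A client runs stochastic gradient descent on its own loss, so only noise can raise that loss in expectation, however far the client travels. For a smooth nonnegative function, the value bounds the squared gradient. The local gradients are therefore bounded before the drift is considered, and the drift estimate takes one application of the Cauchy--Schwarz inequality.

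The descent inequality used at the clients also describes a full round at the server. The entire proof thus consists of one elementary lemma, applied twice, and a telescoping sum. It yields Theorem~\ref{thm:main}, which implies \eqref{eq:original} term by term.

\subsection{Related Works}

The proof in \cite{castillo} adapts the \textsc{FedAvg} analysis of Das et al.\ \cite{glomo}, from which it takes the use of $\|\nabla f_i\|^2\le 2Lf_i$ in place of bounded client dissimilarity. It has three nested lemmas. They bound the progress of a round, the deviation of the clients from a virtual averaged trajectory, and the sum of the squared local gradients, which appears on both sides of its own estimate. Our proof differs in applying $\|\nabla f_i\|^2\le 2Lf_i$ at the local iterates instead of the global one. This removes the averaged trajectory and the need for the last two lemmas.

Huang et al.\ \cite{huang} and, recently, Wang et al.\ \cite{wang} also analyze nonconvex \textsc{FedAvg} without a dissimilarity bound, and they treat a round as a single step, as we do. They allow more general noise, but consider full participation and uniform sampling, respectively, and not biased selection. Even for bounded variance, both use a separate drift lemma that involves the global gradient, the optimality gap, and a heterogeneity measure. Another common route unrolls a recursion for the drift over the local steps \cite{scaffold}. Our argument needs neither device.

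The individual ingredients have precedents. Das et al.\ \cite{dpfl} use the monotonicity of exact local gradient descent to bound client updates, and our first step is a stochastic version of that idea. It is also related to the ``improve or localize'' principle of Jin et al.\ \cite{jin}, and to the use of loss values in place of bounded gradients by Lei et al.\ \cite{lei}. The passage from a second-moment bound to a drift bound is as in Stich \cite{stich}. Lemma~\ref{lem:step} is a routine variant of the biased descent lemma \cite[Lemma~2]{biased}, in which the error may be correlated with the noise. Telescoping with geometric weights appears in \cite{khaled,glomo,castillo}. Our contribution is to combine these into a short proof of \eqref{eq:original}. No result of these papers is used without proof.

\section{Preliminaries and Background}

Client $i\in[n]:=\{1,\dots,n\}$ has a loss $f_i:\mathbb{R}^d\to\mathbb{R}$, and the server seeks an approximate stationary point of
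\begin{equation}
f(w):=\frac1n\sum_{i\in[n]}f_i(w).
\end{equation}

\begin{definition}[$L$-smoothness]
For $L>0$, a differentiable function $\varphi:\mathbb{R}^d\to\mathbb{R}$ is $L$-smooth if $\nabla\varphi$ is $L$-Lipschitz in the Euclidean norm.
\end{definition}

Integrating the gradient of such a function along a segment gives
\begin{equation}\label{eq:upper}
\varphi(y)\le\varphi(x)+\langle\nabla\varphi(x),y-x\rangle+\frac L2\|y-x\|^2 .
\end{equation}
If also $\varphi\ge0$, the choice $y=x-\nabla\varphi(x)/L$ shows that
\begin{equation}\label{eq:self}
\|\nabla\varphi(x)\|^2\le 2L\varphi(x).
\end{equation}

\section{SubTrunc and UnionFL: The Training Procedure}

Both methods of \cite{castillo} start from a fixed model $w_0$. In round $k\in\{0,\dots,K-1\}$, the server greedily chooses a set $S_k$ of $\kappa$ clients to reduce the facility location cost
\[
\sum_{i\in[n]}\min_{j\in S_k}\|\nabla f_i(w_k)-\nabla f_j(w_k)\|,
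\]
adjusted by a weighted fairness term. In \textsc{SubTrunc} this term rewards clients with large losses, up to a cap. In \textsc{UnionFL} it penalizes recently chosen clients.

Each client sets $w^{(i)}_{k,0}=w_k$. With $\hat u^{(i)}_{k,\tau}$ a stochastic gradient of $f_i$ at $w^{(i)}_{k,\tau}$, the updates are
\begin{align}
w^{(i)}_{k,\tau+1}&=w^{(i)}_{k,\tau}-\eta\,\hat u^{(i)}_{k,\tau},
\qquad 0\le\tau<E,\label{eq:local}\\
w_{k+1}&=\frac1\kappa\sum_{i\in S_k}w^{(i)}_{k,E}.\label{eq:server}
\end{align}
As in \cite{castillo}, the analysis defines \eqref{eq:local} for all $n$ clients, although only those in $S_k$ carry it out. The \emph{noise} and the \emph{selection bias} are
\begin{align}
\xi^{(i)}_{k,\tau}&:=\hat u^{(i)}_{k,\tau}-\nabla f_i(w^{(i)}_{k,\tau}),\label{eq:noise}\\
b_{k,\tau}&:=\frac1\kappa\sum_{i\in S_k}\hat u^{(i)}_{k,\tau}
-\frac1n\sum_{i\in[n]}\hat u^{(i)}_{k,\tau}.\label{eq:bias}
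\end{align}
The selection rule enters the analysis only through $b_{k,\tau}$, so one proof covers both methods.

\section{Theoretical Convergence Analysis}

We first list the hypotheses and then state the guarantee.

\subsection{Assumptions and Related Concepts}

\begin{assumption}[Smoothness]\label{as:smooth}
Every $f_i$, and hence $f$, is $L$-smooth.
\end{assumption}

\begin{assumption}[Nonnegativity]\label{as:nonneg}
We have $f_i\ge0$ for all $i\in[n]$.
\end{assumption}

\begin{assumption}[Bounded bias]\label{as:bias}
In every round $k$,
\[
\frac1E\sum_{\tau=0}^{E-1}\E\|b_{k,\tau}\|^2\le\gamma .
\]
\end{assumption}

\begin{assumption}[Gradient noise]\label{as:noise}
Conditionally on all earlier rounds and earlier local steps, the vectors $\xi^{(1)}_{k,\tau},\dots,\xi^{(n)}_{k,\tau}$ are independent, have mean zero, and have mean squared norm at most $\sigma^2$.
\end{assumption}

These ask no more than \cite{castillo} does. Assumption~\ref{as:smooth} follows from the per-sample smoothness required there. Assumption~\ref{as:noise} is the standard minibatch model, which is used implicitly there and gives $\sigma^2$ its meaning in \eqref{eq:original}. The bias condition is printed there as ``$b_{k,\tau}\le\gamma$'' for the vector $b_{k,\tau}$. Assumption~\ref{as:bias} is exactly the form it takes in the proof of \cite[Lemma~1]{castillo}.

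The square in Assumption~\ref{as:bias} is necessary. Take $n=3$, $d=\kappa=E=1$, exact gradients, $f_1=f_2=\frac12(w-c)^2$, $f_3=\frac12(w+2c)^2$, and $w_0=c>4$. For a small fairness weight, a greedy search over all clients selects client 1 or 2, so the model never moves. Then $|b_{k,0}|=c$ and $|\nabla f(w_k)|^2=c^2$ in every round, and \eqref{eq:original} would fail for large $K$ if we could take $\gamma=c$.

\subsection{Main Theoretical Results}

The learning rate and the output distribution below are those of \cite[Theorem~1]{castillo}.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:smooth}--\ref{as:noise} hold and that $K\ge4$. Put
\[
\eta=\frac1{LE\sqrt K},\qquad
\zeta=\frac94(\eta LE)^3=\frac{9}{4K^{3/2}} .
\]
Draw $k^*\in\{0,\dots,K-1\}$, independently of the training run, with $\mathbb{P}(k^*=k)$ proportional to $(1+\zeta)^{K-1-k}$. Then
\begin{multline}\label{eq:main}
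\E\|\nabla f(w_{k^*})\|^2\le\frac{5Lf(w_0)}{\sqrt K}\\
+\Big(\frac3K+\frac{2}{En\sqrt K}\Big)\sigma^2+2\gamma .
\end{multline}
In particular, \eqref{eq:original} holds for every $K\ge9$.
\end{theorem}

The proof is given in full in the Appendix. The three terms of \eqref{eq:main} come from the initial loss, the gradient noise, and the client selection. For fixed $L$, $f(w_0)$, and $\sigma$, it follows that $K=\mathcal{O}(1/\epsilon^2)$ rounds suffice for $\E\|\nabla f(w_{k^*})\|^2\le\epsilon+2\gamma$.

Theorem~\ref{thm:main} also shows that the constants in \eqref{eq:original} are valid despite two numerical slips in their original derivation. Substituting \eqref{eq:self} into \cite[Lemma~1]{castillo} gives the growth factor $1+2\zeta$ where $1+\zeta$ is used, and the estimate $1-\zeta K\ge\frac13$ at the end of that proof requires $K\ge12$.

\section{Conclusion}

We proved the convergence guarantee of \textsc{SubTrunc} and \textsc{UnionFL} by applying one descent inequality at the clients and again at the server. Since each client descends its own loss, its gradients can be bounded without first bounding its drift. The proof applies to any selection rule that satisfies Assumption~\ref{as:bias}. Like the original theorem, it takes $\gamma$ as given, and it would be useful to know how $\gamma$ depends on the weight of the fairness term.

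\appendix
\subsection{Convergence Analysis by Local Descent}

We prove Theorem~\ref{thm:main} first, and then the one-step inequality it uses, Lemma~\ref{lem:step}. The gradients grow at most linearly and the noise has finite variance, so all iterates are square integrable and all expectations below are finite.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $F_k:=\E f(w_k)\ge0$. Since $K\ge4$, we have $\eta\le\eta E\le1/(2L)$.

\emph{Step 1: the clients.}
Apply Lemma~\ref{lem:step} to \eqref{eq:local} with $\varphi=f_i$, $h=\eta$, and $e=0$. Each local step raises the expected value of $f_i$ by at most $L\eta^2\sigma^2$. As $EL\eta^2=1/(LEK)\le1/(4L)$, for all $\tau<E$ we get
\[
\E f_i(w^{(i)}_{k,\tau})\le\E f_i(w_k)+\frac{\sigma^2}{4L}.
\]
Assumption~\ref{as:noise} and \eqref{eq:self} then give
\begin{align*}
\E\|\hat u^{(i)}_{k,\tau}\|^2
&\le\E\|\nabla f_i(w^{(i)}_{k,\tau})\|^2+\sigma^2\\
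&\le2L\,\E f_i(w_k)+\tfrac32\sigma^2 .
\end{align*}
Let $\delta^{(i)}_{k,\tau}:=\nabla f_i(w^{(i)}_{k,\tau})-\nabla f_i(w_k)$. By smoothness, the Cauchy--Schwarz inequality, and $L^2\eta^2\tau^2\le1/K$,
\begin{align}
\E\|\delta^{(i)}_{k,\tau}\|^2
&\le L^2\eta^2\,\E\Big\|\sum_{t=0}^{\tau-1}\hat u^{(i)}_{k,t}\Big\|^2\notag\\
&\le\frac{2L\,\E f_i(w_k)+\frac32\sigma^2}{K}.\label{eq:drift}
\end{align}

\emph{Step 2: the server.}
By \eqref{eq:local}--\eqref{eq:bias}, a round is the single step
\[
w_{k+1}=w_k-\eta E\big(\nabla f(w_k)+e_k+\xi_k\big),
\]
where, with sums over $i\in[n]$ and $0\le\tau<E$,
\[
e_k:=\frac1{nE}\sum_{i,\tau}\big(\delta^{(i)}_{k,\tau}+b_{k,\tau}\big),
\qquad
\xi_k:=\frac1{nE}\sum_{i,\tau}\xi^{(i)}_{k,\tau}.
\]
Convexity of $\|\cdot\|^2$, \eqref{eq:drift}, and Assumption~\ref{as:bias} give
\[
\E\|e_k\|^2\le\frac{4LF_k+3\sigma^2}{K}+2\gamma .
\]
By Assumption~\ref{as:noise}, the $nE$ noise vectors have mean zero given $w_k$ and are pairwise orthogonal in expectation. Hence $\E[\xi_k\mid w_k]=0$ and $\E\|\xi_k\|^2\le\sigma^2/(nE)$. Apply Lemma~\ref{lem:step} with $\varphi=f$ and $h=\eta E=1/(L\sqrt K)$, and multiply by $2/h$:
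\begin{align}
\E\|\nabla f(w_k)\|^2
&\le2L\sqrt K\,(F_k-F_{k+1})+\frac{4LF_k}{K}+R\notag\\
&\le2L\sqrt K\,\big((1+\zeta)F_k-F_{k+1}\big)+R.\label{eq:round}
\end{align}
Here $R:=\big(\frac3K+\frac2{En\sqrt K}\big)\sigma^2+2\gamma$, and the second line uses $2K^{-3/2}\le\zeta$.

\emph{Step 3: summing over rounds.}
Let $Z:=\sum_{j=0}^{K-1}(1+\zeta)^j$, so that $Z\ge K$ and $(1+\zeta)^K=1+\zeta Z$. Multiply \eqref{eq:round} by $\mathbb{P}(k^*=k)=(1+\zeta)^{K-1-k}/Z$ and sum over $k$. The sum telescopes:
\begin{align*}
\E\|\nabla f(w_{k^*})\|^2
&\le2L\sqrt K\,\frac{(1+\zeta)^KF_0-F_K}{Z}+R\\
&\le2L\sqrt K\Big(\frac1K+\zeta\Big)f(w_0)+R\\
&=\Big(2+\frac9{2\sqrt K}\Big)\frac{Lf(w_0)}{\sqrt K}+R .
\end{align*}
For $K\ge4$ the last factor in parentheses is less than $5$, which proves \eqref{eq:main}.
\end{proof}

It remains to prove the lemma. It allows any dependence between the error $e$ and the noise $\xi$. Step~2 needs this, because the drift and the selection bias depend on the minibatches of the same round.

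\begin{lemma}\label{lem:step}
Let $\varphi$ be $L$-smooth and $0<h\le1/(2L)$. Let $x,e,\xi$ be square-integrable random vectors with $\E[\xi\mid x]=0$, and put $x^+:=x-h(\nabla\varphi(x)+e+\xi)$. Then
\begin{multline*}
\E\varphi(x^+)\le\E\varphi(x)-\frac h2\,\E\|\nabla\varphi(x)\|^2\\
+\frac h2\,\E\|e\|^2+Lh^2\,\E\|\xi\|^2 .
\end{multline*}
\end{lemma}

\begin{proof}
Let $g:=\nabla\varphi(x)$. We use \eqref{eq:upper}, together with $\|g+e+\xi\|^2\le2\|g+e\|^2+2\|\xi\|^2$ and $Lh^2\le h/2$:
\begin{align*}
&\varphi(x^+)-\varphi(x)\\
&\quad\le-h\langle g,g+e+\xi\rangle+\frac h2\|g+e\|^2+Lh^2\|\xi\|^2\\
&\quad=-\frac h2\|g\|^2+\frac h2\|e\|^2-h\langle g,\xi\rangle+Lh^2\|\xi\|^2 .
\end{align*}
Since $g$ is a function of $x$, we have $\E\langle g,\xi\rangle=0$. Taking expectations gives the claim.
\end{proof}

\end{document}
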